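\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\def\1{{\bf 1}}
\def\e{{\sf e}}
\def\va{{\sf a}}
\def\vb{{\sf b}}
\def\En{{\cal E}}
\def\D{{\cal D}}
\newcommand{\Sparsify}{{\sf Sparsify}}
\newcommand{\SparsifiedPassage}{{\sf SparsifiedPassage}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{example}[proposition]{Example}

\begin{document}

\begin{frontmatter}

\title{Approximating all mean first passage times\\ via sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral sparsification preserves Kemeny's constant and the commute times of a network, but it can change an individual mean first passage time by an arbitrarily large factor. We show that a different sparsification preserves all these times. Consider an irreducible Markov chain on $n$ states, reversible or not, whose mean first passage times are at most $M$. First, we prove that $n\epsilon^{-1}\log^{O(1)}M$ of its transitions, suitably reweighted, preserve the stationary distribution exactly and every mean first passage time up to relative error $\epsilon$. For $\epsilon\geq 1/n$ this is optimal up to the power of the logarithm, and the dependence on $M$ cannot be removed. Second, we give a randomized algorithm that, given $M$, approximates every entry of the mean first passage matrix to relative error $\epsilon$ in $n^2\epsilon^{-2}\log^{O(1)}M$ arithmetic operations. For fixed $\epsilon$ and any connected network with polynomially bounded conductance ratio, this is nearly linear in the size of the output.
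\end{abstract}

\end{frontmatter}

\section{Introduction}

The mean first passage matrix is one of the basic objects in the theory of finite Markov chains \cite{KS}. Its entry $H(u,v)$ is the expected number of steps needed to go from $u$ to $v$. Kemeny's constant, commute times and effective resistances can all be read from it.

The classical procedures for computing this matrix take $O(n^3)$ operations for a chain with $n$ states; see \cite{Hunter}. Fast matrix inversion reduces the exponent to that of matrix multiplication. A single column is the solution of a Laplacian system, which can be approximated in time nearly linear in the number of transitions \cite{ST,LU}. For a dense chain, however, computing all the columns in this way again has cubic cost.

Abiad, Carmona, Encinas, Jim\'enez and Samperio \cite{ACEJS} proposed to sparsify the network before solving these systems. They showed that a spectral sparsifier has approximately the same Kemeny constant as the original network, and they approximated this constant in nearly quadratic time. Kemeny's constant is an average of mean first passage times. This raises the question of whether sparsification can preserve, and deliver at a comparable cost, each of the times being averaged.

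The known relative guarantees concern the sums $H(u,v)+H(v,u)$. Spielman and Srivastava \cite{SS} showed how to preserve and approximate all of them in a network, and Cohen {\it et al.} \cite{Stat} extended the approximation to non-reversible chains. Answering a question of Dinitz, Krauthgamer and Wagner \cite{DKW}, Chu {\it et al.} \cite{Chu} proved that $n\epsilon^{-1}\log^{O(1)}n$ edges suffice to preserve them in a network; see also \cite{LWZ}. But the two terms of the sum can have very different sizes, and an edge that is spectrally negligible can determine the smaller one (Example~\ref{ex:spectral}). To our knowledge, no sparsifier of nearly linear size was known to preserve both terms, even for unweighted graphs.

Our first contribution is such a sparsifier (Theorem~\ref{theor:sparse}). If all mean first passage times of an irreducible chain are at most $M$, then $n\epsilon^{-1}\log^{O(1)}M$ reweighted transitions preserve each of them within a factor $e^{\pm\epsilon}$. For a network, the sparsifier is a reweighted subgraph with the same degrees, and one can take $M=n^3U$, where $U$ is the ratio of the largest to the smallest conductance. The lower bounds in Subsection~\ref{sec:lower} show that the factor $n/\epsilon$ is necessary for $\epsilon\geq1/n$, and that general chains also require a factor $\log M$.

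Our second contribution is Algorithm~\ref{alg:passage}. Given $M$, it approximates the whole mean first passage matrix, entry by entry, in $n^2\epsilon^{-2}\log^{O(1)}M$ arithmetic operations (Theorem~\ref{theor:cost}). It needs neither reversibility nor fast matrix multiplication.

Both results rest on one observation: if two targets are reached quickly from a common state, then one of them is reached quickly from the other. In Section~\ref{sec:passage}, we deduce an analogue of Foster's theorem for a quantity that replaces effective resistance, together with a factorization of the mean first passage matrix. In Section~\ref{sec:sparse}, we use them to remove transitions.

Several ingredients are borrowed. Switching along short cycles and the binary splitting of weights come from \cite{Chu}. Bounding a sum of worst-case influences is the sensitivity method of \cite{LS}. Expander decompositions were used to gain a factor $\epsilon$ in \cite{JS,Chu}, and discrepancy theory was applied to sparsification in \cite{RR,LWZ}. Our factorization combines the random ordering of Matthews \cite{Mat} with an elimination formula used in \cite{SRS}. The gradual removal of a regularization in Algorithm~\ref{alg:passage} follows \cite{KLMMS}.

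\section{Preliminaries}\label{sec:prelim}

Let $P$ be an irreducible stochastic matrix on a set $V$ of $n\geq2$ states, with stationary distribution $\pi$. A \emph{transition} is a pair $a\neq b$ with $P_{ab}>0$. Random walks on connected networks are the reversible chains with zero diagonal.

For $\emptyset\neq A\subseteq V$, let $H(u,A)$ be the expected time to reach $A$ from $u$, which is zero if $u\in A$. We identify a state with the corresponding singleton. The \emph{commute time} is $C(u,v)=H(u,v)+H(v,u)$, and Kemeny's constant is $\sum_v\pi_vH(u,v)$.

Throughout, $M$ is an upper bound for all $H(u,v)$, and $\Lambda=\log_2(4M)$. The mean return time to $v$ is $1/\pi_v\leq M+1$, so $n\leq M+1$. We write
\[
x\lesssim y\quad\text{for}\quad x\leq\Lambda^{O(1)}y,
\]
where the exponent is an absolute constant. Replacing $M$ by a fixed power of $2M$ does not affect this notation. ``With high probability'' means with failure probability at most $n^{-k}$, for any prescribed constant $k$. Costs are counted in exact arithmetic operations.

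The \emph{flow} of a transition is $c_{ab}=\pi_aP_{ab}$, and we set $c_{aa}=0$. The \emph{Laplacian} $L=\operatorname{diag}(\pi)(I-P)$ has zero row and column sums, and
\[
(Lf)(a)=\sum_bc_{ab}(f(a)-f(b)),\qquad
(L^\top f)(b)=\sum_ac_{ab}(f(b)-f(a)).
\]
Its transpose is the Laplacian of the time-reversed chain.

Let $N_A$ be the inverse of the restriction of $L$ to $V\setminus A$, extended by zeros. Thus $\pi_aN_A(u,a)$ is the expected number of visits to $a$ before reaching $A$, starting from $u$. We use the triangle inequality for $H$ and the following standard facts; see \cite[Chapter 2]{AF}. Here $\e_v$ is the indicator vector of $v$.
\begin{gather}
LH(\cdot,v)=\pi-\e_v,\quad L^\top N_v(u,\cdot)=\e_u-\e_v,\quad
\sum_aN_v(u,a)\pi_a=H(u,v),\label{eq:poisson}\\
0\leq N_v(u,a)=H(u,v)+H(v,a)-H(u,a)\leq\min\{C(u,v),C(a,v)\}.\label{eq:green}
\end{gather}
Every commute between the two sides of a cut crosses it in both directions. Hence the flow across any cut is at least $1/(2M)$.

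If $P'$ is irreducible and $\sum_b|P'_{ab}-P_{ab}|\leq\delta$ for all $a$, then its mean first passage times satisfy
\begin{equation}\label{eq:crude}
|H'(u,v)-H(u,v)|\leq\delta M\,H'(u,v).
\end{equation}
Indeed, the columns $h,h'$ with target $v$ satisfy $(I-P')(h'-h)=(P'-P)h$ outside $v$, and the right-hand side is bounded by $\delta M$.

The \emph{energy} of $f$ is $\En(f)=f^\top Lf=\frac12\sum_{a,b}c_{ab}(f(a)-f(b))^2$. Let $R(a,b)$ be the maximum of $(f(a)-f(b))^2/\En(f)$ over non-constant $f$. This is the effective resistance for the conductances $(c_{ab}+c_{ba})/2$. Taking $f=N_b(\cdot,a)$, whose energy is $C(a,b)$, and using Foster's theorem, we get
\begin{equation}\label{eq:foster}
C(a,b)\leq R(a,b),\qquad \sum_{a,b}c_{ab}R(a,b)=2(n-1).
\end{equation}
All values $R(a,b)$ can be estimated within a constant factor, with high probability, in $n^2\log^{O(1)}n$ operations \cite[Theorem 2.3]{DKPRS}.

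Finally, we need two probabilistic results. The first is the matrix Chernoff bound \cite{Tropp}. Suppose that independent positive semidefinite matrices of order at most $n$ have norms at most $b$, and that the expectation of their sum has norm at most $s$. Then their sum has norm at most $2s+O(b\log n)$ with high probability.

The second is the Gram--Schmidt walk \cite{BDGL}. For any vectors $\va_i$ of Euclidean norm at most $1$, there are random signs $\xi_i$ such that
\begin{equation}\label{eq:gs}
\mathbb E\exp\Big\langle\vb,\sum_i\xi_i\va_i\Big\rangle\leq\exp(20\|\vb\|^2)
\quad\text{for every vector }\vb.
\end{equation}

\section{Passage resistances and a Foster-type bound}\label{sec:passage}

We begin by showing that effective resistance does not measure the influence of an edge on mean first passage times.

\begin{example}\label{ex:spectral}{\rm
Let $t>2$, and let $G'$ be the path on $1,2,3,4$ with conductances $1,1,t^2$. Obtain $G$ by adding the edge $\{1,3\}$ with conductance $1/t$. The combinatorial Laplacians satisfy $L_{G'}\preceq L_G\preceq(1+2/t)L_{G'}$.

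In $G'$, the walk goes from $1$ to $2$ in one step. In $G$, it moves to $3$ with probability $1/(t+1)$, and then needs at least $t^2$ steps on average to leave $\{3,4\}$. Therefore $H(1,2)\geq t$ in $G$.}
\end{example}

To account for this effect, we define the \emph{passage resistance} of an ordered pair $a\neq b$ by
\[
r(a,b)=R(a,b)+\max_{v\neq a}r_v(a,b),\qquad
r_v(a,b)=\min\{C(a,v),C(a,b)\}\frac{H(b,v)}{H(a,v)}.
\]
The maximum runs over $n-1$ targets, but the next result shows that few of them matter.

\begin{proposition}\label{prop:order}
Let $\emptyset\neq S\subseteq V$. Suppose that for any $v,v'\in S$ there is a state $x$ with $H(x,v),H(x,v')\leq T$. Then some $o\in S$ satisfies
\[
H(o,v)=O(T\log n)\quad\text{for all }v\in S.
\]
Given constant-factor estimates of $H$, such a state can be found with $|S|-1$ comparisons.
\end{proposition}

\begin{proof}
Starting from $x$, one of the two targets, say $v$, is reached first with probability at least $1/2$. Then $T\geq H(x,v')\geq H(v,v')/2$. Hence $\min\{H(v,v'),H(v',v)\}\leq2T$.

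Run a balanced knockout tournament in which $v$ defeats $v'$ if the estimate of $H(v,v')$ is the smaller of the two, breaking ties arbitrarily. Each winner reaches its opponent in expected time $O(T)$. There are at most $\lceil\log_2n\rceil$ rounds, so the triangle inequality gives the claim for the final winner.
\end{proof}

\begin{theorem}\label{theor:foster}
We have
\[
\sum_{a,b}c_{ab}\,r(a,b)\lesssim n.
\]
Moreover, given constant-factor estimates of $H$ and $R$, one can compute, in $\lesssim n^2$ operations, numbers $\hat r(a,b)\geq r(a,b)$ satisfying the same bound.
\end{theorem}

\begin{proof}
First fix $a\neq v$, and let $f=H(\cdot,\{a,v\})$. By \eqref{eq:poisson},
\[
0=f(a)=\sum_xN_v(a,x)(Lf)(x)\leq H(a,v)-C(a,v)\sum_bc_{ab}f(b).
\]
Since $H(b,v)\leq f(b)+H(a,v)$, it follows that
\begin{equation}\label{eq:onetarget}
\sum_bc_{ab}r_v(a,b)\leq1+\sum_bc_{ab}C(a,b).
\end{equation}

Now fix only $a$. Divide the targets $v\neq a$ into $O(\Lambda^2)$ classes according to the dyadic ranges of the estimates of $H(a,v)$ and $C(a,v)$. In each class, choose $o$ by Proposition~\ref{prop:order}, with $x=a$. For $v$ in that class,
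\[
H(b,v)\leq H(b,o)+O(\log n)H(a,o),
\]
and so $r_v(a,b)\leq O(1)r_o(a,b)+O(\log n)C(a,b)$. Consequently,
\[
r(a,b)\leq O(\log n)\Big(R(a,b)+\sum_or_o(a,b)\Big).
\]
Let $\hat r(a,b)$ be a sufficiently large constant multiple of the right-hand side, evaluated with the estimates. This takes $\lesssim n$ operations for each $a$. The bound on the sum follows from \eqref{eq:onetarget} and \eqref{eq:foster}.
\end{proof}

We next describe how a single passage time is distributed over the transitions. The following notation is used in the rest of the paper. For a pair $u\neq v$, set
\begin{gather*}
\tau=H(u,v),\qquad h=H(\cdot,v),\qquad g=N_v(u,\cdot),\\
p(a)=\sqrt{g(a)h(a)},\qquad p_{ab}=\sqrt{g(a)h(b)},\\
d_{ab}=(p_{ab}-p(a))^2+(p_{ab}-p(b))^2.
\end{gather*}

\begin{proposition}\label{prop:entropy}
For every pair $u\neq v$,
\[
\sum_{a,b}c_{ab}d_{ab}=O(\Lambda)\tau,
\qquad\text{and}\qquad
d_{ab}=O(\Lambda)\,r(a,b)\,\tau\quad\text{for all }a\neq b.
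\]
\end{proposition}

\begin{proof}
Let $\Phi(x)=x\log x-x$, with $\Phi(0)=0$. For $x>0$ and $y\geq0$,
\[
(\sqrt y-\sqrt x)^2\leq\Phi(y)-\Phi(x)-(y-x)\log x.
\]
Apply this with $x=h(a)$ and $y=h(b)$, for $a\neq v$. Multiplying by $c_{ab}g(a)$ and summing, we obtain from \eqref{eq:poisson}
\[
\sum_{a,b}c_{ab}(p_{ab}-p(a))^2
\leq-\Phi(\tau)+\sum_{a\neq v}\pi_ag(a)\log h(a)\leq\tau(1+\log M).
\]
Next take $x=g(b)$ and $y=g(a)$, for $b\neq v$, and multiply by $c_{ab}h(b)$. If $g(b)=0$, then $g(a)=0$ whenever $c_{ab}>0$, so these terms contribute nothing. We obtain
\begin{align*}
\sum_{a,b}c_{ab}(p_{ab}-p(b))^2
&\leq-\sum_a\pi_a\Phi(g(a))+\tau\log g(u)\\
&=\tau+\sum_{a:\,g(a)>0}\pi_ag(a)\log\frac{g(u)}{g(a)}
\leq\tau\Big(1+\log\frac{g(u)}{\tau}\Big).
\end{align*}
The last step is Jensen's inequality with weights $\pi_ag(a)/\tau$. Since $g(u)\leq2M$ and $\tau\geq1$, the first assertion follows.

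For the second, we claim that
\begin{equation}\label{eq:dipole}
|g(a)-g(b)|\,h(b)\leq r(a,b)\,\tau.
\end{equation}
Let $\psi=N_v(\cdot,a)-N_v(\cdot,b)$. By \eqref{eq:green}, $\psi(a)=N_a(v,b)$ and $\psi(b)=-N_b(v,a)$. The bounds in \eqref{eq:green} and the definition of $r$ then give
\[
|\psi(x)|\,h(b)\leq r(a,b)\,h(x)\quad\text{for }x\in\{a,b,v\}.
\]
Outside this set, $L\psi=0$ and $Lh\geq0$. The maximum principle extends the inequality to all $x$, and $x=u$ gives \eqref{eq:dipole}.

Thus $(p_{ab}-p(b))^2\leq|p_{ab}^2-p(b)^2|\leq r(a,b)\tau$. Also, $(p(a)-p(b))^2\leq R(a,b)\En(p)$, and $\En(p)=O(\Lambda)\tau$ by the first assertion. These two bounds prove the second assertion.
\end{proof}

The preceding results lead to sparsifiers with a factor $\epsilon^{-2}$ in their size. To reach $\epsilon^{-1}$, we also need a factorization of the mean first passage matrix. Set $\zeta=1/(50\Lambda)$.

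\begin{proposition}\label{prop:factor}
Let $\mu$ be a probability measure on $V$ with no atom larger than $1/2$. Let $q_v$ be the least number such that $\mu\{x:H(x,v)>q_v\}\leq\zeta$. There are a set $B$ with $\mu(B)\geq49/50$ and vectors $\alpha_b,\beta_v$ such that
\[
H(b,v)=\langle\alpha_b,\beta_v\rangle,\quad\|\alpha_b\|\leq1,\quad\|\beta_v\|\lesssim q_v
\qquad(b\in B,\ v\in V).
\]
\end{proposition}

\begin{proof}
We have $1\leq q_v\leq M$. Divide the targets into at most $\Lambda$ classes $S=\{v:T/2\leq q_v<T\}$, where $T$ is a power of two. Since $2\zeta<1$, Proposition~\ref{prop:order} applies to each class and gives a state $o$. Let $B$ consist of the states $b$ with $H(b,o)\leq q_o$ for all these $o$. Then $\mu(B)\geq49/50$.

Fix a class, and order it as $v_1=o,v_2,\ldots,v_k$, uniformly at random subject to $v_1=o$. Write $S_j=\{v_1,\ldots,v_j\}$ and, for $j\geq2$,
\[
x_j(b)=N_{S_{j-1}}(b,v_j),\qquad
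y_j(v)=\frac{N_{S_{j-1}}(v_j,v)}{N_{S_{j-1}}(v_j,v_j)}.
\]
The strong Markov property gives $N_{S_{j-1}}(b,v)-N_{S_j}(b,v)=x_j(b)y_j(v)$. Summing over $j$ and using \eqref{eq:green}, we get
\begin{equation}\label{eq:ldu}
H(b,v)=H(b,o)+H(o,v)-\sum_{j=2}^kx_j(b)y_j(v)\qquad(v\in S).
\end{equation}

Condition on the set $S_j$ and on all later elements of the order. Then $v_j$ is uniform in $S_j\setminus\{o\}$. The number $y_j(v)$ is the probability that the reversed chain, started at $v$, enters $S_j$ at $v_j$. Its sum over the $j-1$ choices of $v_j$ is therefore at most $1$.

Similarly, $x_j(b)$ is at most $C(v_j,o)$ times the probability that the original chain, started at $b$, enters $S_j$ at $v_j$. The expected value of $H(\cdot,o)$ at the entrance point is at most $H(b,o)$. Hence the sum of $x_j(b)$ over the choices of $v_j$ is at most
\[
Z_b=H(b,o)+\max_{v\in S}H(o,v).
\]

Thus both $y_j(v)$ and $x_j(b)/Z_b$ lie in $[0,1]$ and have conditional mean at most $1/(j-1)$. For either sequence, the exponential of its sum has expectation at most $\prod_{j=2}^k(1+2/(j-1))\leq n^2$. By Markov's inequality and a union bound, some order makes all these sums at most $5\log n$.

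For $b\in B$ we have $Z_b\lesssim T$. So \eqref{eq:ldu} is the inner product of
\[
\big(H(b,o)/T,\ 1,\ (x_j(b)/T)_j\big)
\quad\text{and}\quad
\big(T,\ H(o,v),\ (-Ty_j(v))_j\big),
\]
whose norms are $\lesssim1$ and $\lesssim T$, respectively. Place the different classes in orthogonal coordinate blocks, concatenate the vectors associated with $b$, and rescale.
\end{proof}

\section{Approximating mean first passage times via sparsification}\label{sec:sparse}

For $0<\epsilon\leq1/3$, we call an irreducible chain $P'$ an \emph{$\epsilon$-passage sparsifier} of $P$ if it has the same stationary distribution and the same diagonal, all its transitions are transitions of $P$, and
\[
e^{-\epsilon}H(u,v)\leq H'(u,v)\leq e^{\epsilon}H(u,v)\quad\text{for all }u,v.
\]
In particular, $P'$ preserves Kemeny's constant and all commute times within the same factors.

We construct it by local modifications. Regard each flow $c_{ab}$ as a sum of weights of parallel \emph{arcs} from $a$ to $b$, plus a nonnegative remainder. Fix $\ell=8\lceil\log_2(4n)\rceil$.

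A \emph{switch} $Q$ is a weakly connected set of at most $\ell$ arcs of a common weight $c$, with signs $s_{ab}$ whose sum over the outgoing arcs, and over the incoming arcs, is zero at every state. Its matrix
\[
\Delta_Q=c\sum_{(a,b)\in Q}s_{ab}\e_a\e_b^\top
\]
has zero row and column sums. Adding $\Delta_Q$ or $-\Delta_Q$ to the flows deletes half of the arcs of $Q$ and doubles the others. It preserves $\pi$ and the diagonal of $P$.

For a set $X$ of arcs of weight $c$, write $\D_X=c\sum_{(a,b)\in X}d_{ab}$. We call such an arc \emph{$\sigma$-light} if $c\,r(a,b)\leq\sigma$. The first-order effect of $Q$ on $H(u,v)$ is
\[
\theta_Q=g^\top\Delta_Qh=c\sum_{(a,b)\in Q}s_{ab}p_{ab}^2.
\]
It does not change if constants are subtracted from $g$ or $h$.

Below, products of functions are pointwise. For a linear functional that vanishes on constants, $\|\cdot\|_*$ denotes the norm dual to $\sqrt{\En}$.

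\begin{proposition}\label{prop:switch}
Let $Q$ be a switch of $\sigma$-light arcs, and fix $u\neq v$. Then $|\theta_Q|=O(\ell^2)\D_Q$. Moreover, there are linear functionals $\lambda_Q,\lambda'_Q$ with $\|\lambda_Q\|_*^2,\|\lambda'_Q\|_*^2\lesssim\sigma\D_Q$ such that, for every function $y$,
\begin{align*}
g^\top\Delta_Q(hy)&=\lambda_Q(py)+O(\ell^2\D_Q\|y\|_\infty),\\
(gy)^\top\Delta_Qh&=\lambda'_Q(py)+O(\ell^2\D_Q\|y\|_\infty).
\end{align*}
\end{proposition}

\begin{proof}
All sums run over the arcs of $Q$. Let
\[
\nu=\sum\big(|p_{ab}-p(a)|+|p_{ab}-p(b)|\big),
\]
so that $c\nu^2\leq2\ell\D_Q$. By connectivity, all the values $p(a),p(b),p_{ab}$ on $Q$ differ by at most $\nu$. Let $p^*$ be the largest of them, and fix a state $x_0$ of $Q$.

If $p^*\leq4\nu$, then $|\theta_Q|\leq16\ell c\nu^2$. Otherwise, all these values exceed $3p^*/4$. We have
\begin{equation}\label{eq:ratios}
\frac{g(a)}{g(b)}=\frac{p_{ab}^2}{p(b)^2},\qquad
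\frac{h(b)}{h(a)}=\frac{p_{ab}^2}{p(a)^2},
\end{equation}
so $\log g$ and $\log h$ vary by at most $3\nu/p^*<1$ on $Q$. Subtracting $g(x_0)$ and $h(x_0)$ gives
\[
|\theta_Q|\leq\ell c\,(6\nu/p^*)^2p(x_0)^2\leq36\ell c\nu^2.
\]
This proves the first assertion.

Put $F=py$. Since the incoming signs cancel at every state,
\begin{align*}
g^\top\Delta_Q(hy)&=c\sum s_{ab}(p_{ab}^2-p(b)^2)y(b)\\
&=2c\sum s_{ab}(p_{ab}-p(b))F(b)+O(\D_Q\|y\|_\infty).
\end{align*}
Define $\lambda_Q(F)=2c\sum s_{ab}(p_{ab}-p(b))(F(b)-F(x_0))$. It differs from the main term above by $y(x_0)$ times
\[
2c\,p(x_0)\sum s_{ab}p_{ab}=\theta_Q-c\sum s_{ab}(p_{ab}-p(x_0))^2=O(\ell^2)\D_Q.
\]
Every arc of $Q$ has $R(a,b)\leq\sigma/c$. Hence $|\lambda_Q(F)|\leq2c\nu\ell\sqrt{\sigma\En(F)/c}$ for every function $F$, which gives the norm bound. The second identity is obtained in the same way, using tails in place of heads.
\end{proof}

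The next result shows that, when many switches are applied together, all effects beyond the first order contribute a relative error $\lesssim\sigma$.

\begin{proposition}\label{prop:stable}
Let $\kappa$ be a sufficiently large constant, and let $\sigma\leq\Lambda^{-\kappa}$. From a family of arc-disjoint switches of $\sigma$-light arcs, select each independently with probability $\Lambda^{-\kappa}$. Given the selection, choose random signs $\xi=(\xi_Q)$ satisfying
\[
\mathbb E\exp\langle\vb,\xi\rangle\leq\exp(O(\ell^2)\|\vb\|^2)\quad\text{for every }\vb.
\]
Add $\Delta=\sum\xi_Q\Delta_Q$ to the flows, and let
\[
\gamma=\max_{u\neq v}\frac{|\sum\xi_Q\theta_Q|}{H(u,v)}.
\]
With high probability, the new chain is irreducible and, if $\gamma\leq1/4$,
\[
\left|\frac{H'(u,v)}{H(u,v)}-1\right|\leq2\gamma+\Lambda^{O(1)}\sigma\quad\text{for all }u\neq v.
\]
\end{proposition}

\begin{proof}
Sums over $Q$ run over the selected switches, and implied constants do not depend on $\kappa$. With high probability, the following hold for all $u\neq v$.
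\begin{itemize}
\item[(i)] The selected arcs contribute at most $\En(f)/2$ to the energy of any $f$. This follows from the matrix Chernoff bound, since each switch contributes at most $\ell\sigma\En(f)$.
\item[(ii)] The error terms in either identity of Proposition~\ref{prop:switch} sum to at most $\tau\|y\|_\infty/4$. Indeed, Proposition~\ref{prop:entropy} gives $\D_Q\lesssim\sigma\tau$ and bounds the sum over the whole family by $O(\Lambda)\tau$. The scalar Chernoff bound then gives $\sum\D_Q\lesssim\Lambda^{-\kappa}\tau$.
\item[(iii)] The functionals $\sum\xi_Q\lambda_Q$ and $\sum\xi_Q\lambda'_Q$ have squared norms $\lesssim\sigma\tau$. To see this, apply the hypothesis on $\xi$ to each of their $n-1$ coordinates in an orthonormal basis, and take a union bound.
\end{itemize}
By (i), the new energy satisfies $\En'\geq\En/2$. The new flows are therefore connected and balanced, so the chain is irreducible. Its Laplacian is $L'=L-\Delta$.

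Fix $v$ and write $H'(\cdot,v)=h(1+w)$, with $w(v)=0$. Let $\delta=\|w\|_\infty$, and choose $u\neq v$ with $|w(u)|=\delta$. Suppose for now that $\delta\leq1$. By \eqref{eq:poisson}, $L'(hw)=\Delta h$, and hence
\begin{equation}\label{eq:change}
\tau w(u)=g^\top L(hw)=g^\top\Delta h+g^\top\Delta(hw).
\end{equation}

To bound the last term, consider $Y=\sum_{a,b}c'_{ab}p_{ab}^2(w(a)-w(b))^2$. Expanding the square gives
\[
Y=-g^\top L'(hw^2)+2(gw)^\top L'(hw)-(gw^2)^\top L'h.
\]
Both $g^\top L(hw^2)$ and $(gw^2)^\top Lh$ are nonnegative by \eqref{eq:poisson}. Thus
\begin{equation}\label{eq:Y}
Y\leq g^\top\Delta(hw^2)+(g(2w+w^2))^\top\Delta h.
\end{equation}
For $y=w$ or $y=w^2$, we have
\[
|p(a)y(a)-p(b)y(b)|\leq2p_{ab}|w(a)-w(b)|+\delta\sqrt{2d_{ab}}.
\]
Since $c'_{ab}\leq2c_{ab}$, it follows that $\En(py)\leq2\En'(py)\lesssim Y+\delta^2\tau$. Applying Proposition~\ref{prop:switch}, (ii) and (iii) to \eqref{eq:Y}, we obtain
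\[
Y\lesssim\sqrt{\sigma\tau(Y+\delta^2\tau)}+\delta\tau.
\]
Therefore $Y+\delta^2\tau\lesssim(\sigma+\delta)\tau$. The same estimates, applied to \eqref{eq:change}, now give
\[
\delta\leq\gamma+\Lambda^{O(1)}\sqrt{\sigma(\sigma+\delta)}+\frac\delta4
\leq\gamma+\Lambda^{O(1)}\sigma+\frac\delta2.
\]
This is the desired bound, and it implies $\delta\leq3/4$ when $\kappa$ is large.

It remains to remove the assumption $\delta\leq1$. The argument applies equally to $t\Delta$ for every $t\in[0,1]$. The corresponding $\delta$ is continuous in $t$, vanishes at $t=0$, and never lies in $(3/4,1]$. Hence it never exceeds $3/4$.
\end{proof}

For independent uniform signs, Propositions~\ref{prop:entropy} and~\ref{prop:switch} give $\sum\theta_Q^2\lesssim\sigma\tau^2$. By Hoeffding's inequality,
\begin{equation}\label{eq:indep}
\gamma\lesssim\sqrt\sigma\quad\text{with high probability.}
\end{equation}
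We now show how to obtain $\gamma\lesssim\sigma$.

For $\sigma\leq1/80$, a \emph{piece} is a set $X$ of $\sigma$-light arcs of a common weight $c$, no two parallel, whose underlying undirected multigraph has minimum degree at least $1/\sigma$ and Cheeger constant $\Omega(1/\log n)$. The latter means that the size of each cut is at least this multiple of the smaller sum of degrees of its two sides.

\begin{proposition}\label{prop:piece}
Every piece $X$ has a subset $X'$ with $|X'|\geq7|X|/8$ and the following property. For any family of arc-disjoint switches in $X'$, there are vectors $\va_Q$ of norm $O(\ell)$ such that, for every pair $u\neq v$, some vector $\vb$ satisfies
\[
\theta_Q=\langle\va_Q,\vb\rangle\ \text{ for all }Q,\qquad
\|\vb\|^2\lesssim\sigma^2\tau\D_X.
\]
\end{proposition}

\begin{proof}
The piece has $n_X\leq2\sigma|X|$ states. Let $\mu$ be the probability measure proportional to their degrees. Proposition~\ref{prop:factor} gives a set $B$ and vectors $\alpha_b,\beta_v$.

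Call a state $a$ \emph{active} if it is the tail of at least $1/(40\sigma)$ arcs of $X$. For such a state, apply Proposition~\ref{prop:factor} also to the uniform measure on the heads of these arcs, obtaining $B_a,\alpha_{a,b},\beta_{a,v}$. Let $X'$ consist of the arcs $(a,b)$ with $a$ active and $b\in B\cap B_a$. We discard at most $(\frac1{20}+\frac1{25}+\frac1{50})|X|<|X|/8$ arcs.

The vector $\va_Q$ has one coordinate for each switch, equal to $1$ at $Q$ and $0$ elsewhere. It also has, for each active $a$, the two blocks
\[
\sum_{b:(a,b)\in Q}s_{ab}\alpha_{a,b}
\qquad\text{and}\qquad
\sum_{b:(a,b)\in Q}s_{ab}\alpha_b.
\]
There are two ways to choose $\vb$. Using only the switch coordinates gives $\|\vb\|^2=\sum_Q\theta_Q^2$. Alternatively, choose numbers $x_a,x'_a$ such that $g(a)-x_a-x'_a$ is constant over the active states. Placing $cx_a\beta_{a,v}$ and $cx'_a\beta_v$ in the two blocks of $a$ gives
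\begin{equation}\label{eq:rows}
\|\vb\|^2=c^2\sum_{a\text{ active}}\big(x_a^2\|\beta_{a,v}\|^2+(x'_a)^2\|\beta_v\|^2\big).
\end{equation}

Set $W=\D_X/c$ and $\rho=\sigma\tau/c$. Our goal is $\|\vb\|^2\lesssim c^2\rho\sigma W$. Proposition~\ref{prop:entropy} gives $\sigma W\lesssim\rho$, and $d_{ab}\lesssim\rho$ on $X$.

Let $\bar f$ denote the largest $\mu$-median of a function $f$. By Cheeger's inequality,
\begin{equation}\label{eq:poincare}
\sum_x\deg(x)(f(x)-\bar f)^2\lesssim\sum_{(a,b)\in X}(f(a)-f(b))^2.
\end{equation}
Applying this to $p$ gives
\begin{equation}\label{eq:pvar}
\sum_x\deg(x)(p(x)-\bar p)^2+\sum_{(a,b)\in X}(p_{ab}-\bar p)^2\lesssim W.
\end{equation}
The degree bound yields $(p(x)-\bar p)^2\lesssim\rho$ at every state, and hence $(p_{ab}-\bar p)^2\lesssim\rho$ on every arc.

For active $a$, let $\omega_a$ be the average of $(p_{ab}-\bar p)^2$ over its outgoing arcs in $X$. By Markov's inequality, $\|\beta_{a,v}\|$ is $\lesssim$ the average of $h(b)$ over these arcs. Consequently,
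\begin{equation}\label{eq:omega}
g(a)\|\beta_{a,v}\|\lesssim\bar p^2+\omega_a,\qquad
\sum_{a\text{ active}}\omega_a^2\lesssim\rho\sigma W.
\end{equation}

Let $\kappa'$ be a large constant. Suppose first that $|X|\bar p^2\leq\Lambda^{\kappa'}W$. Then $n_X\bar p^2\lesssim\sigma W\lesssim\rho$, so $n_X\bar p^4\lesssim\rho\sigma W$. The choice $x_a=g(a)$, $x'_a=0$ in \eqref{eq:rows} reaches the goal, by \eqref{eq:omega}.

Suppose from now on that $|X|\bar p^2>\Lambda^{\kappa'}W$. Then $\bar p$, $\bar g$ and $\bar h$ are positive. Let $y$ and $z$ be $\log(g/\bar g)$ and $\log(h/\bar h)$, truncated to $[-1,1]$, with $\log0=-\infty$.

By \eqref{eq:pvar}, only $\lesssim W/\bar p^2$ arcs have one of $p(a),p(b),p_{ab}$ below $\bar p/2$. On every other arc, \eqref{eq:ratios} shows that the squared increments of $y$ and $z$ are $O(d_{ab}/\bar p^2)$. Both functions have median zero, so \eqref{eq:poincare} gives
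\begin{equation}\label{eq:yz}
\frac1\sigma\sum_x(y(x)^2+z(x)^2)\leq\sum_x\deg(x)(y(x)^2+z(x)^2)\lesssim\frac W{\bar p^2}.
\end{equation}
For $\kappa'$ large, the set where $|y|=1$ or $|z|=1$ therefore has $\mu$-measure at most $\zeta$. In particular, $q_v\leq e\bar h$. Also, some state outside this set has $p\leq\bar p$. We conclude that
\[
\|\beta_v\|\lesssim\bar h,\qquad\bar g\bar h\leq e^2\bar p^2.
\]

If $\bar p^2\leq\Lambda^{\kappa'}\rho$, use \eqref{eq:rows} with
\[
(x_a,x'_a)=
\begin{cases}
(0,\ g(a)-\bar g)&\text{if }|y(a)|<1,\\
(g(a),\ -\bar g)&\text{if }|y(a)|=1.
\end{cases}
\]
In both cases $|x'_a|\leq2\bar g|y(a)|$. By \eqref{eq:omega} and \eqref{eq:yz},
\[
\|\vb\|^2\lesssim c^2\sum_{a\text{ active}}(\bar p^4y(a)^2+\omega_a^2)\lesssim c^2\rho\sigma W.
\]

Finally, suppose that $\bar p^2>\Lambda^{\kappa'}\rho$. For $\kappa'$ large, \eqref{eq:yz} and $\sigma W\lesssim\rho$ imply $|y|,|z|<1$ at every state of $X$. We use the switch coordinates. Since the switches are disjoint and there are no parallel arcs,
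\begin{align*}
\sum_Q\theta_Q^2&\leq\ell c^2\sum_{(a,b)\in X}(g(a)-\bar g)^2(h(b)-\bar h)^2\\
&\lesssim c^2\bar p^4\sum_ay(a)^2\sum_bz(b)^2
\lesssim c^2(\sigma W)^2\lesssim c^2\rho\sigma W.\qedhere
\end{align*}
\end{proof}

To find switches, view a set of arcs of equal weight as a bipartite graph between tails and heads. A short cycle in this graph, with alternating signs, is a switch. We apply the elementary cycle decomposition of \cite{Chu} to blocks of vertices.

\begin{proposition}\label{prop:cycles}
In a simple bipartite graph with $n$ vertices on each side and $m\geq16n$ edges, one can find, in $O(n^2)$ operations, edge-disjoint cycles of length at most $\ell/2$ covering at least half of the edges.
\end{proposition}

\begin{proof}
Split each side into $k=\lfloor m/(16n)\rfloor$ blocks of size at most $s=2n/k$. Treat each pair of blocks separately. Delete vertices of degree at most two whenever they appear. If a nonempty graph remains, its minimum degree is at least three. A breadth-first search, stopped at the first non-tree edge, then finds a cycle of length at most $\ell/2$ in $O(s)$ operations. Remove this cycle and repeat.

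At most $4sk^2\leq m/2$ edges are discarded, and the total cost is $O(ms)=O(n^2)$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{theor:sparse}
Let $P$ be an irreducible chain on $n$ states with mean first passage times at most $M$, and let $0<\epsilon\leq1/3$.
\begin{itemize}
\item[(a)] $P$ has an $\epsilon$-passage sparsifier with at most $n\epsilon^{-1}\Lambda^{O(1)}$ transitions.
\item[(b)] Given $P$, $\pi$, $M$ and constant-factor estimates of $H$, an $\epsilon$-passage sparsifier with at most $n\epsilon^{-2}\Lambda^{O(1)}$ transitions can be computed, with high probability, in $n^2\Lambda^{O(1)}$ operations.
\end{itemize}
If $P$ is reversible, both sparsifiers can be taken to be reversible.
\end{theorem}

\begin{proof}
We may assume $\epsilon\geq1/n$ and $\Lambda\leq n$, since otherwise $P$ itself is sparse enough. In the reversible case, we order the states, look for cycles only among pairs $a<b$, and mirror every operation on the reversed pairs. A cycle together with its mirror image is still a switch.

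\emph{Preparation.}
Write each flow as a sum of distinct powers $2^{-j}$, with $1\leq j\leq J$, plus a remainder smaller than $2^{-J}$. Here $J=O(\Lambda)$ is sufficiently large. These powers are the weights of the arcs.

The remainders can be concentrated on $O(n)$ of their entries without changing their row and column sums. To do so, find cycles in their support by Proposition~\ref{prop:cycles}. Along each cycle, alternately add and subtract the largest amount that preserves nonnegativity. Each cycle loses an entry, so $O(\log^2n)$ passes suffice.

The total remainder is smaller than the flow across any cut, so irreducibility is preserved. Each row of $P$ changes by at most $2n2^{-J}(M+1)$ in $\ell_1$ norm. By \eqref{eq:crude}, the passage times change by a factor within $e^{\pm\epsilon/2}$. We do not modify the remainders again.

\emph{Choice of arcs.}
We proceed in rounds, applying the preceding results to the current chain. Inductively, its passage times are within a factor $e^{\pm\epsilon}$ of the original ones. Thus they are at most $2M$, and the estimates given in (b) remain valid up to a constant.

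Let $m$ be the current number of arcs. We only perform a round if $m/n$ exceeds a sufficiently large power of $\Lambda$. By Theorem~\ref{theor:foster}, we can choose $\sigma$ with
\[
16Jn/m\leq\sigma\lesssim n/m
\]
such that all but $m/4$ arcs are $\sigma$-light. In (b), we estimate $R$ and identify such arcs using $\hat r$.

Take the most common weight among these arcs. In the reversible case, count only arcs with $a<b$ that are light in both directions. This gives a set of $m'\geq m/(4J)$ arcs, no two of which are parallel.

\emph{A round for (b).}
Proposition~\ref{prop:cycles} gives $\gtrsim m$ disjoint switches. Apply Proposition~\ref{prop:stable} with independent uniform signs. By \eqref{eq:indep}, every $\log H(u,v)$ changes by $\lesssim\sqrt{n/m}$. The round costs $\lesssim n^2$ operations.

\emph{A round for (a).}
First extract pieces from the $m'$ arcs. Repeatedly delete a state of degree less than $1/\sigma$, or split a component along a cut whose Cheeger ratio is below a small constant times $1/\log n$. The deletions lose at most $n/\sigma\leq m'/4$ arcs. Charge each cut to the arc endpoints on its side of smaller volume. An endpoint is charged $O(\log n)$ times, so the cuts lose at most $m'/4$ arcs. What remains is a disjoint union of pieces.

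In each piece, apply Proposition~\ref{prop:cycles}, on the states of that piece, to the subset given by Proposition~\ref{prop:piece}. In the reversible case, apply Proposition~\ref{prop:piece} to the mirrored piece too, and use the arcs retained in both. At least $3/4$ of each piece is available, so we obtain $\gtrsim m$ disjoint switches.

Place the vectors of different pieces, including mirrored pieces, in orthogonal spaces. For a switch made of a cycle and its mirror image, add the two vectors. Then $\|\va_Q\|=O(\ell)$, and for every $u\neq v$ we have $\theta_Q=\langle\va_Q,\vb\rangle$ with
\[
\|\vb\|^2\lesssim\sigma^2\tau\sum_X\D_X\lesssim\sigma^2\tau^2.
\]
Select switches as in Proposition~\ref{prop:stable}, and choose their signs by \eqref{eq:gs}, after rescaling the vectors. The switch coordinates of the $\va_Q$ ensure the hypothesis on $\xi$. Moreover, \eqref{eq:gs} and a union bound give $\gamma\lesssim\sigma$. Thus every $\log H(u,v)$ changes by $\lesssim n/m$ with high probability.

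\emph{Conclusion.}
In either case, a round deletes $\gtrsim m$ arcs with high probability. After the round, merge parallel arcs of equal weight until none remain. This does not increase their number. So $m$ is halved every $\Lambda^{O(1)}$ rounds, and there are $\Lambda^{O(1)}$ rounds in total.

Stop when $m\leq m_*$. Summing over dyadic ranges of $m$, the total change in $\log H(u,v)$ during the rounds is $\lesssim n/m_*$ in (a) and $\lesssim\sqrt{n/m_*}$ in (b). Take $m_*=n\Lambda^{\kappa''}/\epsilon$ and $m_*=n\Lambda^{\kappa''}/\epsilon^2$, respectively, with $\kappa''$ a sufficiently large constant. The total change is then at most $\epsilon/2$, which also justifies the induction.
\end{proof}

We write $\Sparsify(P,\hat H,\epsilon)$ for the procedure in part (b). It needs rough estimates $\hat H$ of the quantities we want to compute. Algorithm~\ref{alg:passage} obtains them by following the chains
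\[
P_t=(1-t)P+t\1\pi^\top,\qquad0\leq t\leq1,
\]
all of which have stationary distribution $\pi$.

We use two known algorithms, both successful with high probability. A consistent system in a Laplacian $L$ with $s$ nonzero entries can be solved to relative error $\delta$, in the energy seminorm, in $s\log^{O(1)}(n\chi/\delta)$ operations, where $\chi$ is the condition number of $L$ on $\1^\perp$ \cite{LU}. The stationary distribution can be computed to Euclidean error $\delta$ within the same bound, with $\chi$ replaced by the mixing time of $(I+P)/2$ \cite{Stat,LU}. Both parameters are polynomial in $M$, by the lower bound on flows across cuts and Cheeger's inequality \cite{Mihail}.

\begin{algorithm}
\caption{: $\hat H=\SparsifiedPassage(P,\pi,M,\epsilon)$.}\label{alg:passage}
\begin{algorithmic}
\State {\bf Input}: An irreducible chain $P$, its stationary distribution $\pi$, an upper bound $M$ on its mean first passage times, and $0<\epsilon\leq1/3$.
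\State Set $\hat H(u,v):=1/\pi_v$ for $u\neq v$, and $\hat H(v,v):=0$.
\For{$j=1$ to $\lceil\log_2M\rceil$}
\State Set $P':=\Sparsify(P_{2^{-j}},\hat H,1/3)$, using the bound $M(M+1)$.
\State Replace $\hat H$ by the passage times of $P'$, with relative error $1/10$.
\EndFor
\State Set $P':=\Sparsify(P,\hat H,\epsilon/2)$.
\State {\bf Return} the passage times of $P'$, with relative error $\epsilon/10$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theor:cost}
Given an irreducible chain $P$ on $n$ states, an upper bound $M$ on its mean first passage times, and $0<\epsilon\leq1/3$, one can compute, with high probability, a matrix $\hat H$ satisfying
\[
e^{-\epsilon}H(u,v)\leq\hat H(u,v)\leq e^{\epsilon}H(u,v)\quad\text{for all }u,v
\]
in $n^2\epsilon^{-2}\Lambda^{O(1)}$ arithmetic operations.
\end{theorem}

\begin{proof}
If $\epsilon<1/n$ or $\Lambda>n$, an exact cubic algorithm meets the bound. Otherwise, suppose first that $\pi$ is known, as it is for a network.

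Let $H_t$ denote the passage times of $P_t$. Fix $v$, let $T_v\geq1$ be the first positive time at which the chain $P$ visits $v$, and put
\[
A_u(t)=\mathbb E_u\sum_{k=0}^{T_v-1}(1-t)^k.
\]
The chain $P_t$ restarts from $\pi$ with probability $t$ at each step. Its expected time until the first restart or arrival at $v$ is $A_u(t)$, and this period ends with a restart with probability $tA_u(t)$. Its expected first positive arrival time at $v$ is therefore
\[
A_u(t)\Big(1+t\sum_x\pi_xH_t(x,v)\Big).
\]
For $u=v$, this equals $1/\pi_v$. Hence
\begin{equation}\label{eq:restart}
H_t(u,v)=\frac{A_u(t)}{\pi_vA_v(t)}\qquad(u\neq v).
\end{equation}
In particular, $H_1(u,v)=1/\pi_v$ and $H_t(u,v)\leq M(M+1)$.

The function $A_u(t)$ is nonincreasing, while $tA_u(t)=1-\mathbb E_u(1-t)^{T_v}$ is nondecreasing. So halving $t$ multiplies $A_u(t)$ by a factor in $[1,2]$. Also, the Markov property gives
\[
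A_u(0)-A_u(t)=\mathbb E_u\sum_{k=0}^{T_v-1}t(1-t)^k(T_v-k-1)\leq tMA_u(t).
\]
By \eqref{eq:restart}, $H_{t/2}$ is within a factor $2$ of $H_t$, and so is $H_0=H$ when $t\leq1/M$.

It follows inductively that every call to $\Sparsify$ receives estimates within a factor $4$ of the true values. Theorem~\ref{theor:sparse}(b) then proves the accuracy of Algorithm~\ref{alg:passage}.

For each sparse chain, we solve the $n$ systems $L'h=\pi-\e_v$ and normalize $h(v)=0$. The energies of the solutions and the resistances are polynomial in $M$, and $h\geq1$ outside $v$. Solver error $(2M)^{-O(1)}$ thus gives the required relative accuracy. The cost is $\lesssim n^2$ in each of the $O(\Lambda)$ iterations, and $\lesssim n^2/\epsilon^2$ in the last step.

If $\pi$ is not known, compute a probability vector $\hat\pi$ with error $(2M)^{-O(1)}$. Let $s=\epsilon/(100M)$ and
\[
q^\top=\hat\pi^\top P+\frac{\hat\pi^\top-\hat\pi^\top P}{s},\qquad
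\hat P=(1-s)P+s\1q^\top.
\]
For sufficiently small error, $q$ is a probability vector. Then $\hat P$ is irreducible and has stationary distribution exactly $\hat\pi$. By \eqref{eq:crude}, its passage times are within a factor $e^{\pm\epsilon/2}$ of those of $P$. It remains to run $\SparsifiedPassage(\hat P,\hat\pi,2M,\epsilon/2)$.
\end{proof}

We now compare these bounds with earlier ones. For dense networks with polynomially bounded conductance ratio and fixed $\epsilon$, Theorem~\ref{theor:cost} gives all $n^2$ passage times in $n^2\log^{O(1)}n$ operations. Up to logarithmic factors, this is the cost obtained in \cite{ACEJS} for Kemeny's constant alone, and it is the cost of writing the answer. Solving one system per target in the original network takes $n^3\log^{O(1)}n$ operations. For sparse inputs, that method is already nearly quadratic.

For the same class of conductances, Theorem~\ref{theor:sparse}(a) matches the size of the resistance sparsifiers of \cite{Chu,LWZ} up to logarithmic factors, while preserving each direction of a commute separately. We have not optimized the powers of the logarithms. Note also that the fast construction has a factor $\epsilon^{-2}$ in its size, whereas the existence result has $\epsilon^{-1}$.

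\subsection{Lower bounds}\label{sec:lower}

The factor $n/\epsilon$ is necessary already for the complete graph, whose passage times all equal $n-1$. This holds even if the approximating chain is non-reversible and has a different stationary distribution.

\begin{proposition}\label{prop:complete}
Let $0<\epsilon\leq1/3$. An irreducible chain $P'$ on $n$ states whose passage times between distinct states lie in $[e^{-\epsilon}(n-1),e^{\epsilon}(n-1)]$ has $\Omega(\min\{n/\epsilon,n^2\})$ transitions.
\end{proposition}

\begin{proof}
Let $S$ be the set of states whose mean holding time is at least $12$. If $S$ is nonempty, choose a target uniformly in $S$. On average, $(|S|-1)/2$ other states of $S$ are visited before it. Hence $6(|S|-1)\leq e^{\epsilon}(n-1)$, and at least $3(n-1)/4$ states lie outside $S$.

Let $u\notin S$ have $k$ outgoing transitions. Some $v$ is the next state visited with probability at least $1/k$. Therefore
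\[
e^{-\epsilon}(n-1)\leq H'(u,v)\leq12+(1-1/k)e^{\epsilon}(n-1),
\]
which gives $1/k\leq2\epsilon+12/(n-1)$.
\end{proof}

Finally, we show that the dependence on $M$ cannot be removed from Theorem~\ref{theor:sparse}(a).

\begin{proposition}\label{prop:log}
Let $0<\epsilon\leq1/3$, and let $k$ be an integer with $\epsilon^{-1}\log n\leq k\leq n/2-1$. There is an irreducible chain on $n$ states, with passage times at most $e^{O(\epsilon k)}$, every $\epsilon$-passage sparsifier of which has at least $nk/2$ transitions.
\end{proposition}

\begin{proof}
The states are $v_1,\ldots,v_{k+1}$ and $n-k-1$ sources. Set $q_j=e^{-7\epsilon j}$ for $0\leq j\leq k$, $q_{k+1}=0$, and $T=8n/(\epsilon q_k)$.

A source moves to $v_j$ with probability $q_{j-1}-q_j$. For $j\leq k$, the state $v_j$ moves to $v_{j+1}$. The state $o=v_{k+1}$ stays in place with probability $1-1/T$, and otherwise moves to a uniformly chosen source. Every circuit through $o$ visits any given state with probability at least $\min\{\epsilon,1/n\}$. So all passage times are $O(nT/\epsilon)=e^{O(\epsilon k)}$.

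Let $P'$ be an $\epsilon$-passage sparsifier, and fix a source $u$. Let $q'_j$ be the probability that $P'$ moves from $u$ to a state $v_i$ with $i>j$. For $1\leq j\leq k$,
\[
q'_jH'(o,v_j)\leq H'(u,v_j)\leq q'_jH'(o,v_j)+n,
\]
and the same inequalities hold for $P$ with $q_j$. Since $H(o,v_j)\geq T$ and $n/T\leq\epsilon q_j/8$, we obtain
\[
e^{-3\epsilon}q_j\leq e^{-2\epsilon}q_j-e^{\epsilon}\frac nT
\leq q'_j\leq e^{2\epsilon}\Big(q_j+\frac nT\Big)\leq e^{3\epsilon}q_j.
\]
Consequently, $q'_1>\cdots>q'_k>q'_{k+1}=0$. Every source must therefore keep its transitions to $v_2,\ldots,v_{k+1}$.
\end{proof}

Thus $\Omega(n\epsilon^{-1}\log M)$ transitions can be necessary. For fixed $\epsilon$, taking $k=\lceil\epsilon^{-1}\log n\rceil$ rules out passage sparsifiers of linear size for general chains with polynomial passage times. Taking $k$ proportional to $n$ gives chains with exponentially large passage times that need $\Omega(n^2)$ transitions.

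\end{document}
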